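# Feasibility-based bounds tightening without fixed point theorems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feasibility Based Bounds Tightening shrinks variable ranges by iterated interval arithmetic, and may need infinitely many iterations to reach its limit. Belotti, Cafieri, Lee and Liberti showed that, for linear constraints and bounded initial variable ranges, a nonempty limit is the unique optimum of a linear program. Their proof rests on lattice fixed point theorems. We give a short proof whose only analytic tool is the convergence of monotone sequences. It also shows that the limit is the greatest fixed point, and that the program is infeasible exactly when the limit is empty. For linear constraints with rational data, the limit is computable in polynomial time even if the initial ranges are unbounded.

**Keywords:** global optimization, range reduction, constraint propagation, interval arithmetic, linear programming.

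## 1 Introduction

This note concerns Feasibility Based Bounds Tightening (FBBT), a range reduction step of spatial Branch-and-Bound, applied to a system

$$Ax\in B^0,\qquad x\in X^0. \tag{1}$$

Here $A=(a_{ij})$ is a real $m\times n$ matrix, and $X^0\subseteq\mathbb R^n$ and $B^0\subseteq\mathbb R^m$ are products of nonempty closed intervals. The intervals may be unbounded or reduced to a point, so (1) covers both inequalities and equations. In Mixed-Integer Nonlinear Programming, (1) is the linear part or a linear relaxation of the problem. Integrality is not propagated.

The FBBT alternately tightens the ranges of the rows using those of the variables, and the ranges of the variables using those of the rows. This may go on forever. For example, with $2x_1-x_2\le0$, $2x_2-x_1\le0$ and $X^0=[0,1]^2$, the variable ranges after $k$ iterations are $[0,2^{-k}]$.

Belotti, Cafieri, Lee and Liberti [1, Thm. 4.2] characterized the greatest fixed point (gfp) of the FBBT as the unique optimum of an interval program, which they rewrote as a Linear Program (LP). Their proof obtains the gfp from a theorem of lattice theory. It then applies Tarski's theorem [2] twice, once to compare the widths of fixed points and once to relax the fixed point equation to an inclusion. That the iterates converge to the gfp is stated there without a separate proof. The same authors return to the result in [3], which we know only through its abstract. Independently, Bordeaux, Katsirelos, Narodytska and Vardi [4, Sect. 3.4.1] observed that the fixed points of linear propagators solve a system of linear inequalities. They take the gfp from the lattice theory of propagation. Their statement concerns the existence of a nonempty fixed point, rather than the limit of an infinite run.

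We prove the theorem of [1] by comparing the iterates directly with the constraints of the interval program: *the FBBT never cuts into a feasible box, and its limit is a feasible box.* These two facts give the existence of the gfp, its equality with the limit and, when $X^0$ is bounded, its optimality and the uniqueness of the optimum. No fixed point theorem or preliminary lemma is needed. Writing both phases of the FBBT as instances of one rule also removes the auxiliary variables and sign cases from the LP.

The ingredients are classical. The two-step pattern is that of Kleene's iteration for continuous monotone maps; see [5], and [6] for iteration arguments in constraint propagation. Finding the greatest element of a polyhedron by an LP is also an old idea [7]. Our contribution is the shorter route to the theorem of [1].

Sect. 2 defines the FBBT operator. Sect. 3 proves the theorem, derives the LP, and then treats unbounded variable ranges.

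## 2 The FBBT algorithm

### 2.1 Boxes and linear forms

Let $N=n+m$, and write $y=(x,b)\in\mathbb R^N$, where $b_i$ stands for the value of row $i$. A *box* is a product $Y=Y_1\times\dots\times Y_N$ of closed real intervals. We also write $Y=(X,B)$, and put $Y^0=(X^0,B^0)$. If one factor is empty, then $Y$ is the empty box and we regard all its factors as empty. A nonempty box has endpoint vectors $y^L\le y^U$, whose entries may be $-\infty$ and $+\infty$ respectively. Its *width sum* is $|Y|=\sum_p(y^U_p-y^L_p)$, and we set $|\emptyset|=-\infty$.

For $c\in\mathbb R^N$ let $c\cdot Y=\{c\cdot y\mid y\in Y\}$. This is the value of $\sum_p c_pY_p$ in interval arithmetic. If $c^+,c^-\ge0$ are the positive and negative parts of $c$, and $Y\neq\emptyset$, then

$$c\cdot Y=[\,c^+\!\cdot y^L-c^-\!\cdot y^U,\;\; c^+\!\cdot y^U-c^-\!\cdot y^L\,]. \tag{2}$$

Terms with a zero coefficient are omitted, so neither $0\cdot\infty$ nor $\infty-\infty$ occurs.

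### 2.2 The FBBT operator

Solve each equation of $b=Ax$ for each of its unknowns:

$$b_i=\sum_{j}a_{ij}x_j\qquad(i\le m), \tag{3}$$

$$x_j=\frac1{a_{ij}}\Big(b_i-\sum_{\ell\ne j}a_{i\ell}x_\ell\Big)\qquad(a_{ij}\ne0). \tag{4}$$

Each of these identities has the form $y_p=c\cdot y$. We call the pair $(p,c)$ a *rule*, and denote the set of rules by $R$. To apply a rule to a box $Y$ is to replace $Y_p$ by $Y_p\cap(c\cdot Y)$.

The upward operator $\mathcal U$ applies all the rules (3) simultaneously, and the downward operator $\mathcal D$ does the same with the rules (4). The FBBT operator, its iterates and its limit are

$$\mathcal F(Y)=\mathcal D(\mathcal U(Y\cap Y^0)),\qquad Y^{k+1}=\mathcal F(Y^k),\qquad Y^*=\bigcap_{k\ge0}Y^k .$$

The operators $\mathcal U,\mathcal D,\mathcal F$ are those of [1, Eqs. (9)–(11)]. They only shrink boxes, so the $Y^k$ are nested and $Y^*$ is a box.

## 3 The limit point in the linear case

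### 3.1 Greatest fixed point

The interval program of [1] is

$$\max\{\,|Y| \;:\; Y\subseteq Y^0,\ \ Y\subseteq\mathcal U(Y),\ \ Y\subseteq\mathcal D(Y)\,\}. \tag{5}$$

By the definition of $\mathcal U$ and $\mathcal D$, a box $Y$ is *feasible* in (5) exactly when

$$Y\subseteq Y^0\qquad\text{and}\qquad Y_p\subseteq c\cdot Y\quad\text{for all }(p,c)\in R. \tag{6}$$

**Theorem 3.1.** *The limit $Y^*$ is the greatest feasible box of (5) and the greatest fixed point of $\mathcal F$. If $X^0$ is bounded, then $Y^*$ is the unique global optimum of (5).*

*Proof.* *Every feasible box $Y$ lies in $Y^*$.* If $Y\subseteq Z$ for a box $Z$, then $Y_p\subseteq c\cdot Y\subseteq c\cdot Z$ for every rule, so no rule applied to $Z$ removes a point of $Y$. Since $Y\subseteq Y^0$, induction gives $Y\subseteq Y^k$ for all $k$.

*The box $Y^*$ is feasible.* This is trivial if it is empty, so suppose it is not. Iteration $k+1$ applies each rule $(p,c)$ to a sub-box of $Y^k$, whence

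$$Y^*_p\subseteq Y^{k+1}_p\subseteq c\cdot Y^k .$$

The endpoints of $Y^k$ converge monotonically to those of $Y^*$ in the extended reals. By (2), the endpoints of $c\cdot Y^k$ converge to those of $c\cdot Y^*$. Hence $Y^*_p\subseteq c\cdot Y^*$. As $Y^*\subseteq Y^0$, (6) holds.

Thus $Y^*$ is the greatest feasible box. Each of the three stages of $\mathcal F$ only shrinks, so $\mathcal F$ fixes a box exactly when no stage changes it, that is, when the box is feasible. So $Y^*$ is the gfp. Finally, if $X^0$ is bounded then so is $Y^*$, by the rules (3), and every proper sub-box of a bounded box has a strictly smaller width sum. □

We remark that the passage to the limit cannot be replaced by monotonicity alone. The operator on intervals that sends $[0,t]$ to $[0,(1+t)/2]$ for $t>1$, and to $\{0\}$ for $0\le t\le1$, is monotone and only shrinks. Its iterates from $[0,2]$ tend to $[0,1]$, whereas its gfp is $\{0\}$.

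### 3.2 The linear program

An inclusion of nonempty intervals is a pair of inequalities between their endpoints. By (2) and (6), the restriction of (5) to nonempty bounded boxes is therefore the following LP in $y^L,y^U\in\mathbb R^N$:

$$\left.\begin{array}{rl}
\max & \sum_{p\le N}(y^U_p-y^L_p)\\[2pt]
& y^{0L}\le y^L\le y^U\le y^{0U}\\[2pt]
\forall (p,c)\in R & y^L_p\ \ge\ c^+\!\cdot y^L-c^-\!\cdot y^U\\[2pt]
\forall (p,c)\in R & y^U_p\ \le\ c^+\!\cdot y^U-c^-\!\cdot y^L.
\end{array}\right\} \tag{7}$$

Infinite entries of $y^{0L}$ and $y^{0U}$ impose no constraint.

**Corollary 3.2.** *Let $X^0$ be bounded. If $Y^*=\emptyset$, then (7) is infeasible. Otherwise the endpoints of $Y^*$ form its unique optimum. For rational data, $Y^*$ is computable in polynomial time.*

*Proof.* All feasible boxes lie in the bounded box $Y^*$, so the first two claims restate Thm. 3.1. The LP has $2N$ variables and at most $3N+2(m+mn)$ constraints. Up to sign, its nonzero coefficients are $1$, $a_{ij}$, $1/a_{ij}$ and $a_{i\ell}/a_{ij}$, so it has polynomial size. By Khachiyan's theorem [8], one can decide the feasibility of a rational LP, and find an optimum if there is one, in polynomial time. □

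Eliminating the variables $z$ from the LP (14)–(34) of [1] gives (7), so the corollary also applies to that formulation. Here one must read $b_i$ for $b_j$ in its constraints (17)–(18), $S^-$ for $S^+$ in (28), and $z^L_{ij}=z^U_{ij}=0$ when $a_{ij}=0$.

### 3.3 Unbounded variable ranges

The width sum is real-valued in [1], so the results above cover the theorem stated there. If $X^0$ is unbounded, $|Y^*|$ may be infinite and need not single out $Y^*$. It then suffices to find the infinite endpoints first. As noted in [9, Sect. 3.1], whether propagation makes a bound finite does not depend on the values of the finite bounds.

**Corollary 3.3.** *For rational data and arbitrary $X^0$, one can decide whether $Y^*$ is empty, and compute it if it is not, in polynomial time by solving one LP.*

*Proof.* Encode a nonempty box by $v=(y^U,-y^L)\in(\mathbb R\cup\{+\infty\})^{2N}$, so that inclusion becomes the componentwise order. The nonempty feasible boxes are the solutions of

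$$v\le v^0,\qquad v_p+v_{N+p}\ge0\quad(p\le N),$$

together with two inequalities of the form $v_s\le w\cdot v$ for each rule, where $w=(c^+,c^-)$ or $w=(c^-,c^+)$. In both cases $w\ge0$.

Mark every index $s$ with $v^0_s<\infty$. Then repeatedly mark $s$ whenever there is an inequality $v_s\le w\cdot v$ in which the whole support of $w$ is marked. This stops after at most $2N$ markings. By induction, every solution is finite at the marked indices.

Raising all unmarked entries of a solution to $+\infty$ gives another solution. Indeed, in $v_s\le w\cdot v$ either the right side becomes $+\infty$, or the support of $w$ is marked, in which case $s$ is marked and neither side changes. The other constraints clearly remain true. So if $Y^*\ne\emptyset$, its vector, which is the greatest solution by Thm. 3.1, is infinite exactly at the unmarked indices.

Now set the unmarked entries to $+\infty$, discard the constraints whose larger side is $+\infty$, and maximize the sum of the marked entries. This is an LP of polynomial size in the marked entries, and its feasible points encode nonempty feasible boxes. It is therefore infeasible if $Y^*=\emptyset$. Otherwise the marked entries of $Y^*$ form its greatest feasible point, and hence its unique optimum. It is solved in polynomial time by [8]. □
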